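# The Price of Relaxing a Learned Robustness Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel hierarchical DRO learns its perturbation radii from held-out data. With more than two classes, its lower level replaces the robust cross-entropy by a convex upper bound that attacks each wrong class separately. We determine what this relaxation costs. At equal radii, the worst-case ratio between the relaxed and exact optima is exactly $\log_2K$ for $K$ classes. When robustness is required at only a fraction $\alpha$ of the radii, the worst-case ratio over all $K$ is exactly $1/(1-\alpha)$, and learning the hyperparameters does not lower it. Our main result is that, for $\ell_\infty$ perturbations, no polynomial-time algorithm trains a linear head with a better factor at any $\alpha$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $\ell_p$ norm with $p<\infty$, in contrast, we give a polynomial-time algorithm that loses arbitrarily little in both radius and loss.

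## 1 Introduction

A classifier trained on the average loss can fail on groups that are rare in its training set. Group distributionally robust optimization (GDRO; Sagawa et al., 2020) responds by minimizing the largest group loss. Hierarchical DRO (HDRO; Jo et al., 2026) also guards against shifts inside a group, by letting an adversary move each representation within a group-specific radius. These radii are rarely known, so Shen, Lin and Wang (2026) proposed Bi-HDRO, a bilevel method that learns them on validation data.

Bi-HDRO needs a tractable robust loss in its lower level. For two classes the worst-case cross-entropy has a closed form. For more classes, Shen et al. (2026, Appendix C.2) use an upper bound in which every wrong class receives its own worst perturbation. Under $\ell_\infty$ perturbations, this is also the standard certified-training loss of a linear classifier (Wong and Kolter, 2018).

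At a fixed classifier, the bound can exceed the true robust loss by an arbitrarily large factor. That says little about the classifier obtained by minimizing it. It says even less when the radius is learned, since the upper level might correct a conservative loss by choosing a smaller radius. This leads to the following question:

> *How much does the multi-class relaxation lose once the head and the radii are learned, and can any efficient method lose less?*

Our answer has three parts.

1. We find the exact worst-case price of the relaxation. It is $\log_2K$ at the full radii and $1/(1-\alpha)$ at a fraction $\alpha$ of them. The second factor remains sharp after all hyperparameters are tuned on the true evaluation distribution (Theorems 2.2 and 2.3).
2. For $\ell_\infty$ perturbations, we prove that $1/(1-\alpha)$ is the approximation threshold of the training problem itself. Although this problem is convex, no efficient algorithm improves on the relaxation at any $\alpha\in(0,1)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2.5).
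3. For every $\ell_p$ norm with $p<\infty$, we give a polynomial-time algorithm for which both the radius fraction and the loss factor are arbitrarily close to one (Theorem 2.7).

## 2 The Relaxed Lower Level of Bi-HDRO

### 2.1 Exact and Relaxed Robust Losses

We freeze the encoder, so an example is a representation $z$ with a label $y$ among $K\ge2$ classes. A *head* is a matrix $W$ with rows $w_k$, and its logits are $Wz$. For a given example, put $v_k=w_k-w_y$ and $a_k=v_k^\top z$. Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the exact and relaxed losses are

$$
\ell^\epsilon(W)=\max_{\|\delta\|\le\epsilon}\log\sum_k e^{a_k+v_k^\top\delta},
\qquad
\tilde\ell^\epsilon(W)=\log\sum_k e^{a_k+\epsilon\|v_k\|_*}.
$$

Both are convex in $W$, and $0\le\ell^0\le\ell^\epsilon\le\tilde\ell^\epsilon$. We call $\ell^0$ the clean loss.

The training set has $G$ groups with radii $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_G)$. Let $L_g^{\epsilon_g}$ and $\tilde L_g^{\epsilon_g}$ be the averages of the two losses over group $g$, and define

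$$
L^{\boldsymbol\epsilon}=\max_gL_g^{\epsilon_g},\quad
\tilde L^{\boldsymbol\epsilon}=\max_g\tilde L_g^{\epsilon_g},\quad
\mathrm{OPT}(\boldsymbol\epsilon)=\inf_WL^{\boldsymbol\epsilon}(W),\quad
\mathrm{REL}(\boldsymbol\epsilon)=\inf_W\tilde L^{\boldsymbol\epsilon}(W).
$$

For $\boldsymbol\epsilon\ge0$, $\lambda>0$ and $\eta\ge0$, the lower level of Bi-HDRO returns

$$
\widetilde W_{\boldsymbol\epsilon,\lambda,\eta}=\arg\min_W\max_{q\in\Delta_G}\Big\{\sum_gq_g\tilde L_g^{\epsilon_g}(W)-\frac\eta2\Big\|q-\frac1G\mathbf 1\Big\|_2^2+\frac\lambda2\|W\|_F^2\Big\}.
$$

A *shift of size* $\boldsymbol\rho$ is a family $Q=(Q_g)$ of distributions obtained by moving each training representation in group $g$ by at most $\rho_g$, with labels unchanged. Write $L_Q(W)=\max_g\mathbb E_{Q_g}\ell^0(W)$. The best value that the upper level can reach on $Q$ is

$$
\mathrm{VAL}(Q)=\inf_{\boldsymbol\epsilon,\lambda,\eta}L_Q(\widetilde W_{\boldsymbol\epsilon,\lambda,\eta}).
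$$

This definition removes sampling and optimization error, so that only the effect of the relaxation remains.

### 2.2 Warm-up: Rescaling the Head

Shrinking the radius does not by itself make the two losses comparable. Take the Euclidean norm and $N=K-1\ge8$ wrong classes with $v_k=(\log N)e_k$ and $a_k=-\log N$. Then $\tilde\ell^\alpha\ge\alpha\log N$ for every $\alpha>0$. On the other hand, $N^x\le e^2+x^2N$ for $x\le1$, which gives $\ell^1\le\log(2+e^2)$.

The losses do become comparable when the head is also rescaled.

**Lemma 2.1 (Rescaling).** *Let $\alpha\in(0,1)$ and $t_K=\frac{K\log_2K}{2(K-1)}$. For every norm, example, radius and head,*

$$
\tilde\ell^{\alpha\epsilon}\Big(\frac W{1-\alpha}\Big)\le\frac{\ell^\epsilon(W)}{1-\alpha}
\qquad\text{and}\qquad
\tilde\ell^{\epsilon}(t_KW)\le\log_2K\cdot\ell^\epsilon(W).
$$

*Proof.* Let $x=\max_{k\ne y}(a_k+\epsilon\|v_k\|_*)$. Attacking only the maximizing class shows that $\ell^\epsilon(W)\ge\log(1+e^x)$. In particular, $a_k+\epsilon\|v_k\|_*\le\ell^\epsilon(W)$ for all $k$, including $k=y$.

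Put $c=1/(1-\alpha)$, so that $c\alpha=c-1$. Then

$$
ca_k+c\alpha\epsilon\|v_k\|_*=a_k+(c-1)(a_k+\epsilon\|v_k\|_*)\le a_k+(c-1)\ell^\epsilon(W).
$$

Hence $\tilde\ell^{\alpha\epsilon}(cW)\le\ell^0(W)+(c-1)\ell^\epsilon(W)\le c\,\ell^\epsilon(W)$.

For the second inequality, Lemma C.2 gives

$$
\tilde\ell^\epsilon(t_KW)\le\log\big(1+(K-1)e^{t_Kx}\big)\le\log_2K\cdot\log(1+e^x).\qquad\square
$$

The scale factors do not depend on the example. Both inequalities therefore pass to group averages and to the maximum over groups.

### 2.3 The Price with Fixed and Learned Radii

**Theorem 2.2 (Fixed radii).** *For every norm and data set with $K$ classes,*

$$
\mathrm{OPT}(\boldsymbol\epsilon)\le\mathrm{REL}(\boldsymbol\epsilon)\le\log_2K\cdot\mathrm{OPT}(\boldsymbol\epsilon).
$$

*For the Euclidean norm and every $K\ge2$, there are a one-group data set and a radius with $\mathrm{OPT}=\log2$ and $\mathrm{REL}=\log K$.*

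At $K=2$ this recovers the exactness of the binary closed form. The extremal data set is a regular simplex with one point per class. Just above the extremal radius, the relaxed problem returns the uniform prediction, while the exact optimum stays close to $\log2$ (Appendix A.1).

Allowing some slack in the radius removes the dependence on $K$. It does not remove the price, even when the radius is learned.

**Theorem 2.3 (Learned radii).** *Let $\alpha\in(0,1)$. For every norm, data set and shift $Q$ of size $\alpha\boldsymbol\epsilon$,*

$$
\mathrm{VAL}(Q)\le\mathrm{REL}(\alpha\boldsymbol\epsilon)\le\frac{\mathrm{OPT}(\boldsymbol\epsilon)}{1-\alpha}.
$$

*For the Euclidean norm and every $1\le c<1/(1-\alpha)$, there are a one-group data set and a shift $Q$ of size $\alpha$ with $\mathrm{VAL}(Q)\ge c\,\mathrm{OPT}(1)>0$.*

For example, against a shift of unknown size, the tuned loss is at most twice the exact robust optimum at twice that size. With the exact loss in the lower level, the tuned loss would be at most $\mathrm{OPT}(\alpha\boldsymbol\epsilon)\le\mathrm{OPT}(\boldsymbol\epsilon)$. The whole factor in the lower bound is thus due to the relaxation.

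The proof uses two families of wrong classes. One perturbation can attack many classes of one family at once, but only a few of the other. The relaxed loss treats the families alike, so any hyperparameters that protect against the first make the head overconfident on the second (Appendix A.3).

### 2.4 The Relaxation Is Optimal for $\ell_\infty$ Perturbations

We now compare the relaxation with arbitrary training algorithms.

**Definition 2.4.** An *$(\alpha,c)$-learner* receives a rational data set, radii $\boldsymbol\epsilon$, a bound $B$ and a tolerance $\nu>0$. With probability at least $2/3$ it returns a head $\widehat W$, of any norm, such that

$$
L^{\alpha\boldsymbol\epsilon}(\widehat W)\le c\min_{\|W\|_F\le B}L^{\boldsymbol\epsilon}(W)+\nu .
$$

It is *efficient* if its running time is polynomial in the input length, $B$, $1/\nu$, and the largest magnitude of a feature or radius.

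**Theorem 2.5 (Approximation threshold).** *Consider $\ell_\infty$ perturbations and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\alpha\in(0,1)$ and $c\ge1$, an efficient $(\alpha,c)$-learner exists if and only if*

$$
c\ge\frac1{1-\alpha}.
$$

*The lower bound holds already for one group and $\nu=1$. In particular, no efficient $(1,c)$-learner exists for any constant $c$.*

The learner that attains the threshold minimizes $\tilde L^{\alpha\boldsymbol\epsilon}$ over $\|W\|_F\le B/(1-\alpha)$ by projected subgradient descent. Its guarantee follows from $L^{\alpha\boldsymbol\epsilon}\le\tilde L^{\alpha\boldsymbol\epsilon}$ and Lemma 2.1.

For the lower bound, we build data that force every good head to be nearly a multiple of one known matrix. The learner only has to choose the multiple. Any acceptable choice reveals whether many rows of the matrix can be attacked together, and deciding this is NP-hard under randomized reductions (Appendix A.4).

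**Remark 2.6 (Scope).** Lemma 2.1 holds for every encoder, and its proof is unchanged if the head has intercepts. The lower bounds concern linear heads $Wz$ on fixed representations. Those of Theorems 2.3 and 2.5 use a growing number of classes. The learner in Theorem 2.5 sees no shifted validation data, which could reveal the perturbation that is hard to find. Theorem 2.3 shows that such data do not rescue the relaxation in the Euclidean case.

### 2.5 A Better Algorithm for Finite $p$

**Theorem 2.7 (Approximation scheme).** *Fix $1\le p<\infty$ and $\gamma\in(0,1]$. For $\ell_p$ perturbations there is a deterministic efficient $\big(\frac1{1+\gamma},1+\gamma\big)$-learner. Its running time is $K^m$ times a polynomial, where $m=O_p(\gamma^{-\max\{2,p\}})$. For $p=2$ one may take $m=\lceil\gamma^{-2}\rceil$.*

The algorithm attacks $m$ classes at a time. These attacks need not find the worst perturbation of the current head, but they bound the robust loss of a slightly rescaled head at a slightly smaller radius. Appendix B gives the pseudocode and the proof.

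## 3 Related Works

**Upper bounds for robust cross-entropy.** The relaxation and the bilevel model studied here are those of Shen et al. (2026). Their theory concerns generalization and does not quantify the relaxation gap. Bounding each logit difference separately is also the basis of certified training (Wong and Kolter, 2018; Gowal et al., 2018), and Bertsimas et al. (2021) derive further upper bounds by robust optimization. García Trillos and García Trillos (2025) study optimal multi-class robust risk over unrestricted classifiers. We know of no earlier sharp comparison between the relaxed and exact optima for linear heads.

**Robust geometric programming.** Worst-case log-sum-exp constraints have tractable conservative approximations (Hsiung et al., 2008; Saab et al., 2018), and the exact problem is hard under polyhedral uncertainty (Chassein and Goerigk, 2019). Measuring a conservative approximation by an inflation of the uncertainty set is standard (Ben-Tal et al., 2009). The example in Section 2.2 shows that no constant inflation suffices here at a fixed head. Theorem 2.5 goes beyond exact hardness by locating the approximation threshold for training.

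**Complexity of robust learning.** Definition 2.4 is modeled on the two-parameter guarantee of Diakonikolas, Kane and Manurangsi (2020). They also separate $\ell_\infty$ from finite $\ell_p$, for binary halfspaces under the nonconvex zero-one loss. Our loss is convex and its binary case is easy, so the difficulty comes from the interaction among classes.

**Techniques.** The reduction starts from a theorem of Chan (2016) and adapts the randomized products used in hardness proofs for clique (Zuckerman, 1996; Håstad, 1999). The algorithm uses Maurey's sampling argument (Pisier, 1981), with enumeration of the samples as in Barman (2015), together with online gradient descent (Zinkevich, 2003).

## 4 Conclusion

The multi-class relaxation in Bi-HDRO costs a factor $\log_2K$ at the full radii and $1/(1-\alpha)$ at a fraction $\alpha$ of them. The latter is the best efficient guarantee for $\ell_\infty$ perturbations unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it can be improved for every finite $p$. Two questions remain open. First, we do not know whether the factor $\log_2K$ stays sharp after tuning. Second, we do not know whether the exponent $m$ in Theorem 2.7 is optimal.

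## Appendix A. Sharpness and Hardness

**Roadmap.** The proofs proceed in four stages.

1. We prove Theorem 2.2 using the regular simplex (A.1).
2. We construct data on which every good head is determined by at most two scale factors (A.2).
3. We use two scale factors to prove Theorem 2.3 (A.3).
4. We use one scale factor and a hard matrix to prove Theorem 2.5 (A.4).

### A.1 Warm-up: Proof of Theorem 2.2

The inequalities follow from $\ell^\epsilon\le\tilde\ell^\epsilon$ and Lemma 2.1. For sharpness, take the $K$ examples $(e_y,y)$ in $\mathbb R^K$ and $\epsilon=1/\sqrt2$.

Jensen's inequality gives $\log\sum_ke^{x_k}\ge\log K+\frac1K\sum_kx_k$. Averaging over $y$ and pairing $(y,k)$ with $(k,y)$ yields

$$
\tilde L^\epsilon(W)\ge\log K+\frac1{K^2}\sum_{y<k}\Big[2\epsilon\|w_k-w_y\|_2-(w_k-w_y)^\top(e_k-e_y)\Big].\tag{1}
$$

Each bracket is nonnegative by Cauchy–Schwarz. Since the zero head has loss $\log K$, we get $\mathrm{REL}=\log K$.

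At $W=tI$, the logit difference for $k\ne y$ is $t(\delta_k-\delta_y-1)$. Each number $\delta_k-\delta_y$ is at most $\sqrt2\epsilon=1$, and any two of them sum to at most $\sqrt6\epsilon=\sqrt3$. So at most one exceeds $\sqrt3/2$, and

$$
L^\epsilon(tI)\le\log\big(2+Ke^{-t(1-\sqrt3/2)}\big)\longrightarrow\log2\qquad(t\to\infty).
$$

Together with $\mathrm{REL}\le\log_2K\cdot\mathrm{OPT}$, this gives $\mathrm{OPT}=\log2$. $\square$

For $\epsilon>1/\sqrt2$, inequality (1) shows that every relaxed minimizer has equal rows. Meanwhile $\mathrm{OPT}(\epsilon)\to\log2$ as $\epsilon\downarrow1/\sqrt2$, because $\mathrm{OPT}$ is nondecreasing and is an infimum of continuous functions.

### A.2 Setup: Data That Fix the Head up to Scale

The norm is $\ell_2$ or $\ell_\infty$. Fix $\alpha\in(0,1)$ and $1\le c<1/(1-\alpha)$. Choose $\gamma\le1/4$, the reciprocal of an integer, so small that

$$
c_1:=c(1+2\gamma)\;<\;c_2:=\frac{1-(2c+2)\gamma}{1-\alpha+3\gamma}.
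$$

Put $\mu=1+2\gamma$ and $\beta=(\gamma^2,\gamma^4)$. Throughout, $N$ is sufficiently large in terms of $\alpha,c,\gamma$, and $h=\log N$.

Let $U\in\mathbb Q^{N\times d}$ have rows $u_k$ with $\|u_k\|_*\le1$. Partition $[N]$ into blocks $I_1$ and $I_2$. We use two properties of a block.

- It is *diffuse* if, for every extreme point $\delta$ of the unit ball, at most $N^\gamma$ of its rows have $u_k^\top\delta>\gamma$.
- It is *aligned*, with witness $\delta$, if $\|\delta\|\le1$ and at least $N^{1-\gamma}$ of its rows have $u_k^\top\delta\ge1-\gamma$.

The classes are $0,1,\dots,N$. Features lie in $\mathbb R^d\times\mathbb R^N$ and are written $z(x,s)=(x,s/\gamma)$. For $t=(t_1,t_2)\ge0$, let $W(t)$ be the head with

$$
w_0=0,\qquad w_k=t_b\,(u_k,\gamma e_k)\quad\text{for }k\in I_b.
$$

The block $I_2$ may be empty, in which case $t_2=0$. From an arbitrary head we read off the scales

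$$
t_b(W)=\max_{k\in I_b\cup\{0\}}(w_k-w_0)^\top z(0,\mathbf 1_{I_b})\ \ge0 .
$$

The data set has one group of $n$ examples, of three kinds.

- **Tie examples.**
  - (T1) $\pm Mz(e_i,-Ue_i)$ with label $0$, for each $i\in[d]$.
  - (T2) $Mz(0,-e_j)$, once with each label other than $j$, for each $j\in[N]$.
  - (T3) $Mz(0,\mathbf 1_{I_b})$, once with each label in $I_b$, for each block.
- **Price examples.** For each nonempty block, $z(0,n\beta_b\mathbf 1_{I_b})$ with label $0$.
- **Key example.** All remaining examples are copies of $z(0,-\mu\mathbf 1)$ with label $0$.

Here $n=Nn_0$, where $n_0$ is the number of tie and price examples, and $M=4nN^3(d+N)/\gamma$. The key example has weight $1-1/N$. All counts and magnitudes are polynomial in $N$ and $d$.

For $\|\delta\|\le1$, let $Q_\delta$ be the shift of size $\alpha$ that adds $(\alpha\delta,0)$ to each key example and moves nothing else. Finally, define the reduced objective

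$$
R^\epsilon(t)=(1-1/N)\,\tilde\ell^\epsilon_{\rm key}(W(t))+\beta^\top t .
$$

**Lemma A.1 (Losses of the intended heads).**

*(a) For all $t\ge0$ and $\epsilon\ge0$, we have $\tilde L^\epsilon(W(t))\le R^\epsilon(t)+1+3\epsilon\|t\|_\infty/N$.*

*(b) Suppose that each nonempty block either has $t_b=h/\gamma$, or is diffuse and has $t_b=h$. Then $L^1(W(t))\le\beta^\top t+3$ and $\|W(t)\|_F\le N$.*

*Proof.* Differences of rows of $W(t)$ have dual norm at most $2(1+\gamma)\|t\|_\infty\le3\|t\|_\infty$. So every example has relaxed loss at most $\max_ka_k+\log(N+1)+3\epsilon\|t\|_\infty$. The term $\max_ka_k$ is $0$ on tie examples and $n\beta_bt_b$ on the price example of block $b$. These examples therefore contribute at most

$$
\beta^\top t+1+3\epsilon\|t\|_\infty/N\tag{2}
$$

to either the exact or the relaxed average. This proves (a).

For (b), perturb the key example by $(\delta,\delta')$ of norm at most one. The logit of $k\in I_b$ is

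$$
t_b(u_k^\top\delta+\gamma\delta'_k-\mu)\le t_b(u_k^\top\delta-1-\gamma).
$$

Consider the sum $\sum_{k\in I_b}e^{t_b(u_k^\top\delta-1-\gamma)}$ for $\|\delta\|\le1$. If $t_b=h/\gamma$, it is at most $Ne^{-h}=1$. If the block is diffuse and $t_b=h$, convexity places its maximum at an extreme point, where it is at most $Ne^{-h}+N^\gamma e^{-\gamma h}=2$. The exact key loss is thus at most $\log5$. Adding (2) gives the loss bound for large $N$. Lastly, $\|W(t)\|_F\le2\sqrt Nh/\gamma\le N$. $\square$

**Lemma A.2 (Every good head is close to an intended head).** *Suppose $L_{Q_\delta}(W)\le c\gamma h+3c+1$, and let $t=t(W)$.*

*(a) We have $\|W-\mathbf 1w_0^\top-W(t)\|_F\le1$, and $\tilde L^\epsilon(W)\ge R^\epsilon(t)-1-\epsilon$ for all $\epsilon\ge0$.*

*(b) If block $b$ is aligned with witness $\delta$, then $t_b\ge c_2h$.*

*(c) If $L_{Q_\delta}(W)\le c(\gamma^2+\gamma^3)h+3c+1$, then $t_1\le c_1h$.*

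*Proof.* Subtracting $w_0$ from all rows changes no loss, so assume $w_0=0$. Write the other rows as a matrix $(X\mid\gamma A)$. Their logits at $z(x,s)$ are $Xx+As$.

**Step 1: The tie examples determine the head.** The hypothesis gives $L_{Q_\delta}(W)\le N$, so every tie example has clean loss at most $nN$. The clean loss is at least any logit minus the logit of the label. With $\zeta=nN/M$, examples (T1), (T2) and (T3) give, respectively,

$$
|(X-AU)_{ki}|\le\zeta,\qquad|A_{kj}|\le\zeta\ \ (j\ne k),\qquad0\le t_b-\sum_{j\in I_b}A_{kj}\le\zeta\ \ (k\in I_b).
$$

For $k\in I_b$, it follows that $|A_{kk}-t_b|\le N\zeta$, so row $k$ of $A$ is within $(2N-1)\zeta$ of $t_be_k$ in $\ell_1$. Since $|U_{ji}|\le1$, every entry of $E=W-W(t)$ has magnitude at most $2N\zeta$. Therefore

$$
\sum_{k,i}|E_{ki}|\le2N^2(d+N)\zeta=\gamma/2 .\tag{3}
$$

**Step 2: The key and price examples.** The key feature has entries of magnitude at most $\mu/\gamma$, both before and after the shift. By (3), its logits under $W$ and $W(t)$ differ by at most $\mu/2\le1$. The dual norms of corresponding rows also differ by at most one. By the definition of $t_b(W)$, the price example of block $b$ has clean loss at least $n\beta_bt_b$. Together with (3), these facts prove (a).

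They also give $\gamma^2t_1\le L_{Q_\delta}(W)$. Under the hypothesis of (c), this yields $t_1\le c(1+\gamma)h+(3c+1)/\gamma^2\le c_1h$.

**Step 3: Aligned blocks need a large scale.** Under the hypothesis of (b), at least $N^{1-\gamma}$ logits of the shifted key example are at least

$$
t_b\big(\alpha(1-\gamma)-\mu\big)-1\ge-(1-\alpha+3\gamma)t_b-1 .
$$

The key example has weight at least $1/2$, so

$$
(1-\gamma)h-(1-\alpha+3\gamma)t_b-1\le2L_{Q_\delta}(W)\le2c\gamma h+6c+2 .
$$

Once $\gamma h\ge6c+3$, this gives $t_b\ge c_2h$. $\square$

### A.3 Learned Radii: Proof of Theorem 2.3

For the upper bound, choose radii $\alpha\boldsymbol\epsilon$ and $\eta=0$. The resulting head $\widetilde W$ satisfies, for every $W$,

$$
L_Q(\widetilde W)\le\tilde L^{\alpha\boldsymbol\epsilon}(\widetilde W)\le\tilde L^{\alpha\boldsymbol\epsilon}(W)+\frac\lambda2\|W\|_F^2 .
$$

Let $\lambda\downarrow0$, take the infimum over $W$, and apply Lemma 2.1. We now prove the lower bound.

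**Step 1: The instance.** Use Appendix A.2 with the Euclidean norm, $N$ divisible by four, and $d=N/2+1$. Block $I_1$ has the rows $e_1,\dots,e_{N/2}$. Block $I_2$ has $N/4$ rows equal to $e_d$ and $N/4$ rows equal to $-e_d$.

A unit vector has at most $\gamma^{-2}$ coordinates above $\gamma$, so $I_1$ is diffuse. Block $I_2$ is aligned with witness $e_d$. Let $Q=Q_{e_d}$. Lemma A.1(b) with $t=(h,h/\gamma)$ gives

$$
\mathrm{OPT}(1)\le(\gamma^2+\gamma^3)h+3 .
$$

Also $\mathrm{OPT}(1)>0$, because (T2) contains equal features with different labels.

With one group, $\eta$ has no effect. Suppose for a contradiction that some $\epsilon\ge0$ and $\lambda>0$ produce a head $\widetilde W$ with $L_Q(\widetilde W)\le c\,\mathrm{OPT}(1)$. Lemma A.2 applies, and $t=t(\widetilde W)$ satisfies

$$
t_1\le c_1h<c_2h\le t_2 .\tag{4}
$$

We show that $W'=W(t_1,t_1)$ has a smaller lower-level objective than $\widetilde W$.

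**Step 2: The relaxed loss decreases.** With $\kappa=\epsilon\sqrt{1+\gamma^2}-\mu$,

$$
\tilde\ell^\epsilon_{\rm key}(W(t))=\log\Big(1+\frac N2e^{\kappa t_1}+\frac N2e^{\kappa t_2}\Big).\tag{5}
$$

If $\epsilon>4$, then Lemma A.2(a) and $t_2\ge h$ give

$$
\tilde L^\epsilon(\widetilde W)\ge\tfrac12(\epsilon-\tfrac32)h-1-\epsilon\ge\tfrac54h-5>\log(N+1).
$$

This is impossible, since the zero head has objective $\log(N+1)$. Hence $\epsilon\le4$.

Replacing $t_2$ by $t_1$ raises (5) by at most $\log2$, whatever the sign of $\kappa$. By (4), it lowers $\beta^\top t$ by at least $\gamma^4(c_2-c_1)h$. Lemmas A.1(a) and A.2(a) now give, for large $N$,

$$
\tilde L^\epsilon(W')-\tilde L^\epsilon(\widetilde W)\le\log2+6+\frac{12c_1h}N-\gamma^4(c_2-c_1)h<0 .
$$

**Step 3: The norm decreases.** We have $\|W(t)\|_F^2=\frac N2(1+\gamma^2)(t_1^2+t_2^2)$. By (4),

$$
\|W'\|_F\le\varrho\,\|W(t)\|_F,\qquad\varrho=\Big(\frac{2c_1^2}{c_1^2+c_2^2}\Big)^{1/2}<1 .
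$$

Let $s$ be the sum of the rows of $W(t)$. The $\pm e_d$ components cancel and the remaining parts are orthogonal, so $\|s\|_2\le\|W(t)\|_F$. Adding a common vector to all rows lowers the squared Frobenius norm by at most $\|s\|_2^2/(N+1)$. Lemma A.2(a) therefore gives

$$
\|\widetilde W\|_F\ge\sqrt{\tfrac N{N+1}}\,\|W(t)\|_F-1>\|W'\|_F
$$

for large $N$, since $\|W(t)\|_F\ge h\sqrt{N/2}$.

Steps 2 and 3 contradict the optimality of $\widetilde W$. The required size of $N$ did not depend on $\epsilon$ or $\lambda$. Hence $\mathrm{VAL}(Q)\ge c\,\mathrm{OPT}(1)$. $\square$

### A.4 Hardness: Proof of Theorem 2.5

The norm is now $\ell_\infty$, and there is a single block $I_1=[N]$.

**Lemma A.3 (Aligned versus diffuse).** *There is a randomized polynomial-time map from SAT formulas to matrices $U\in\mathbb Q^{N\times d}$, with $N\ge d$ and $\|u_k\|_1\le1$, that has the following property. With probability at least $9/10$, the block $[N]$ is aligned if the formula is satisfiable and diffuse if it is not.*

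*Proof.* Put $j=2/\gamma$. Choose a constant $m=2^f-1\ge3$ with

$$
2(m+1)^{j+1}\le e^{\gamma^2m/2},
$$

and let $0<\xi\le\min\{e^{-\gamma m},\gamma/40\}$. Theorem C.1 turns the formula into a distribution over constraints on $d$ variables, with a predicate $\mathcal C\subset\{\pm1\}^m$ of size $m+1$. Satisfiable formulas give its Yes case and unsatisfiable formulas its No case.

Let $T$ be the least integer with $S:=(m+1)^T\ge d+5$. Draw $P=S^j$ independent tuples $(r_1,\dots,r_T)$ of independent constraints. For each tuple and each $(\omega_1,\dots,\omega_T)\in\mathcal C^T$, create the row $u$ defined by

$$
u^\top\delta=\frac1{mT}\sum_{l=1}^T\langle\omega_l,\delta_{r_l}\rangle .
$$

Then $\|u\|_1\le1$. There are $N=S^{j+1}$ rows, which is polynomial in $d$ because $S\le(m+1)(d+5)$. Note that $N^\gamma\ge S^2$.

**Step 1: The Yes case.** Let $\delta$ violate at most a $\xi$ fraction of the constraints. Call a tuple good if $\delta$ violates at most $\gamma T/2$ of its constraints. By Markov's inequality, a tuple fails to be good with probability at most $2\xi/\gamma\le1/20$. By Markov's inequality again, at least half of the tuples are good with probability at least $9/10$.

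For a good tuple, take $\omega_l=\delta_{r_l}$ on every satisfied constraint, and choose the other $\omega_l$ arbitrarily. The resulting row has $u^\top\delta\ge1-\gamma$. The number of such rows is at least $P/2\ge N/S^2\ge N^{1-\gamma}$.

**Step 2: The No case.** Fix $\delta\in\{\pm1\}^d$ and $\omega\in\mathcal C$. Expanding the product below and bounding each nonconstant monomial by Theorem C.1 gives

$$
\mathbb E_r\,e^{\gamma\langle\omega,\delta_r\rangle}
=\mathbb E_r\prod_{i=1}^m\big(\cosh\gamma+\omega_i(\delta_r)_i\sinh\gamma\big)
\le\cosh^m\gamma+\xi e^{\gamma m}\le2e^{\gamma^2m/2}.
$$

Call a tuple bad if one of its $S$ rows has $u^\top\delta>\gamma$. The exponential Markov inequality and a union bound show that a tuple is bad with probability at most

$$
S\,\big(2e^{\gamma^2m/2}\big)^Te^{-\gamma^2mT}=\big(2(m+1)e^{-\gamma^2m/2}\big)^T\le1/P .
$$

So at least $d+5$ tuples are bad with probability at most $\binom P{d+5}P^{-(d+5)}\le1/(d+5)!$. A union bound over all $\delta\in\{\pm1\}^d$ costs $2^d/(d+5)!\le1/120$. Outside this event, every extreme point $\delta$ has at most $(d+5)S\le S^2\le N^\gamma$ rows with $u^\top\delta>\gamma$. $\square$

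*Proof of Theorem 2.5.* Section 2.4 gave the learner for $c\ge1/(1-\alpha)$. Suppose an efficient $(\alpha,c)$-learner exists with $1\le c<1/(1-\alpha)$.

Given a formula, draw $U$ from Lemma A.3, adding unused variables if necessary to make $N$ large. Build the data set of Appendix A.2, and run the learner with radius $1$, $B=N$ and $\nu=1$. This takes polynomial time. With probability at least $\frac9{10}\cdot\frac23=\frac35$, both the reduction and the learner succeed. Assume that they do, and recall that $L_{Q_\delta}\le L^\alpha$ for every $\|\delta\|\le1$.

If the formula is unsatisfiable, the block is diffuse. Lemma A.1(b) with $t_1=h$ gives

$$
L^\alpha(\widehat W)\le c\gamma^2h+3c+1 .
$$

Lemma A.2(c), with $\delta=0$, then gives $t_1(\widehat W)\le c_1h$.

If the formula is satisfiable, the block is aligned. Lemma A.1(b) with $t_1=h/\gamma$ gives

$$
L^\alpha(\widehat W)\le c\gamma h+3c+1 .
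$$

Lemma A.2(b), with $\delta$ the witness, then gives $t_1(\widehat W)\ge c_2h$.

The number $t_1(\widehat W)$ is computable in polynomial time, and $c_1<c_2$. We therefore decide SAT with probability at least $3/5$, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, a $(1,c)$-learner is an $(\alpha,c)$-learner for every $\alpha<1$. Taking $\alpha>1-1/c$ proves the last statement. $\square$

## Appendix B. An Approximation Scheme for Finite $p$

Let $1<p<\infty$ and $c=1+\gamma$. The dual of $\ell_p$ has Rademacher type $\min\{2,p/(p-1)\}$ (Ledoux and Talagrand, 1991, Chapter 9). Consequently, independent and identically distributed vectors $Y_1,\dots,Y_m$ with $\|Y_j\|_*\le1$ satisfy

$$
\mathbb E\Big\|\frac1m\sum_jY_j-\mathbb EY_1\Big\|_*\le C_p\,m^{-1/\max\{2,p\}},\tag{6}
$$

where $C_p$ depends only on $p$ and $C_2=1$. Choose $m$ so that the right side is at most $\gamma$.

For a head $W$ and an example with radius $\epsilon$, form the following *candidate* perturbations. One candidate is $0$. For each tuple $(k_1,\dots,k_m)$ of classes with all $v_{k_j}\ne0$, with repetition allowed, another candidate is a maximizer of

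$$
\Big(\sum_jv_{k_j}/\|v_{k_j}\|_*\Big)^\top\delta\qquad\text{over }\|\delta\|_p\le\epsilon .
$$

The equality case of Hölder's inequality gives this maximizer explicitly. Let $\underline\ell(W)$ be the largest cross-entropy among these at most $K^m$ candidates.

**Lemma B.1 (The candidates bound a rescaled head).** *We have $\ell^{\epsilon/c}(cW)\le c\,\underline\ell(W)$.*

*Proof.* For $\pi\in\Delta_K$, let $H(\pi)$ be its entropy, and put $\bar v=\sum_k\pi_kv_k$ and $\sigma=\sum_k\pi_k\|v_k\|_*$. The identity $\log\sum_ke^{x_k}=\max_\pi\{H(\pi)+\pi^\top x\}$ gives, as in Shen et al. (2026, Appendix C.2),

$$
\ell^{\epsilon/c}(cW)=\max_{\pi\in\Delta_K}\big\{H(\pi)+c\,\pi^\top a+\epsilon\|\bar v\|_*\big\}.\tag{7}
$$

Fix $\pi$, and suppose first that $\sigma>0$. Draw $k_1,\dots,k_m$ independently with probabilities $\pi_k\|v_k\|_*/\sigma$, and set $\hat v=\frac\sigma m\sum_jv_{k_j}/\|v_{k_j}\|_*$. Then $\mathbb E\hat v=\bar v$, and (6) gives $\mathbb E\|\hat v-\bar v\|_*\le\gamma\sigma$. The candidate $\delta$ of this tuple satisfies

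$$
\bar v^\top\delta\ge\epsilon\|\hat v\|_*-\epsilon\|\hat v-\bar v\|_* .
$$

Take expectations and use $\mathbb E\|\hat v\|_*\ge\|\bar v\|_*$. Some candidate then has $\bar v^\top\delta\ge\epsilon\|\bar v\|_*-\gamma\epsilon\sigma$, so

$$
\underline\ell(W)\ge H(\pi)+\pi^\top a+\epsilon\|\bar v\|_*-\gamma\epsilon\sigma .\tag{8}
$$

If $\sigma=0$, the candidate $0$ gives the same inequality.

The constant tuples and the candidate $0$ show that $\underline\ell(W)\ge a_k+\epsilon\|v_k\|_*$ for every $k$. Averaging under $\pi$ gives

$$
\underline\ell(W)\ge\pi^\top a+\epsilon\sigma .\tag{9}
$$

Add $\gamma$ times (9) to (8). The terms in $\sigma$ cancel, and the right side becomes the expression maximized in (7). $\square$

Let $D=\sqrt2\,(\max_i\|z_i\|_2+\sqrt d\,\max_g\epsilon_g)$, where $d$ is the feature dimension, and let $T=\lceil(cBD/\nu)^2\rceil$.

**Algorithm 1 (Training against $m$-class attacks).**

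1. Set $W_1=0$.
2. For $s=1,\dots,T$:
   - Perturb each example by its best candidate at $W_s$.
   - Let $f_s(W)$ be the worst-group clean loss on these perturbed examples.
   - Take a subgradient step on $f_s$ with step size $B/(D\sqrt T)$, and project onto $\|W\|_F\le B$ to obtain $W_{s+1}$.
3. Return $\widehat W=\frac cT\sum_{s=1}^TW_s$.

*Proof of Theorem 2.7.* Each $f_s$ is convex and $D$-Lipschitz, and $f_s\le L^{\boldsymbol\epsilon}$ everywhere. For any such sequence, online gradient descent has average regret at most $BD/\sqrt T$ against the ball of radius $B$ (Zinkevich, 2003). Convexity and Lemma B.1 therefore give

$$
L^{\boldsymbol\epsilon/c}(\widehat W)\le\frac1T\sum_sL^{\boldsymbol\epsilon/c}(cW_s)\le\frac cT\sum_sf_s(W_s)\le c\min_{\|W\|_F\le B}L^{\boldsymbol\epsilon}(W)+\nu .
$$

Each iteration evaluates at most $K^m$ candidates per example. Errors in the candidates and subgradients enter these bounds additively, so inverse-polynomial precision suffices after halving $\nu$.

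For $p=1$, use the $2d$ vertices of the perturbation ball as candidates. They compute $\ell^\epsilon$ exactly, and the same argument applies with $c=1$. $\square$

## Appendix C. Background and a Helpful Lemma

Let $m=2^f-1\ge3$, and let $\mathcal C\subset\{\pm1\}^m$ consist of the $m+1$ vectors $\big((-1)^{\langle x,s\rangle}\big)_{s\in\mathbb F_2^f\setminus\{0\}}$ with $x\in\mathbb F_2^f$. This is a balanced pairwise independent subgroup. A *constraint* $r$ on $d$ variables consists of indices $i_1,\dots,i_m\in[d]$ and signs $\sigma_1,\dots,\sigma_m$. For $\delta\in\mathbb R^d$, write $\delta_r=(\sigma_1\delta_{i_1},\dots,\sigma_m\delta_{i_m})$. An assignment $\delta\in\{\pm1\}^d$ satisfies $r$ if $\delta_r\in\mathcal C$.

**Theorem C.1 (Chan, 2016, Theorem 5.4, specialized to $\mathcal C$).** *For every fixed $m$ as above and every $\xi>0$, given an explicit distribution over constraints, it is NP-hard to distinguish the following cases.*

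- *Yes: some $\delta\in\{\pm1\}^d$ has $\Pr_r[\delta_r\in\mathcal C]\ge1-\xi$.*
- *No: for every $\delta\in\{\pm1\}^d$ and every nonempty $J\subseteq[m]$, we have $\big|\mathbb E_r\prod_{i\in J}(\delta_r)_i\big|\le\xi$.*

**Lemma C.2.** *Let $K\ge2$ be an integer, $c=\log_2K$ and $t=\frac{Kc}{2(K-1)}$. For all real $x$,*

$$
\log\big(1+(K-1)e^{tx}\big)\le c\log(1+e^x).
$$

*Proof.* For $K=2$ the two sides are equal. For $K\ge3$ we have $t>1$ and $c<K-1$. Let $\phi(x)$ be the right side minus the left side, so that $\phi(-\infty)=\phi(0)=0$. With $u=e^{-x}$, the derivative $\phi'(x)$ has the sign of

$$
\psi(u)=c\Big(1+\frac{u^t}{K-1}\Big)-t(1+u).
$$

The function $\psi$ is strictly convex and tends to infinity. It has $\psi(1)=0$ and $\psi'(1)=t\big(\frac c{K-1}-1\big)<0$. So there is $u_1>1$ such that $\psi$ is positive on $(0,1)$, negative on $(1,u_1)$ and positive on $(u_1,\infty)$. Thus $\phi$ first increases from $0$, then decreases to $0$ at $x=0$, and then increases again. Hence $\phi\ge0$. $\square$
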